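# SCAPA: Unbiased and Drift-Free Split Federated Learning with Missing Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under label distribution skew, cross-entropy training has the right stationary points but makes clients drift. Logit adjustment removes the drift at the Bayes classifier but changes the objective. We determine when both defects can be avoided, and at what cost. If every cohort of clients misses some class, no loss function avoids both. We give a backpropagation rule that does, provided only that every two classes sometimes occur together. Its expected update is exactly the centralized gradient for any network, and its gradient dissimilarity is at most a multiple of the current excess risk. It stores no gradients and sends no extra messages. Its worst-case noise is within a factor of two of the best possible, and is exactly optimal for Dirichlet and quantity-based partitions. We prove convergence for the resulting split algorithm. Matching lower bounds in the well-specified case identify the price of label skew as a maximum-weight assignment between classes.

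## I. Introduction

Split Federated Learning (SFL) [2] divides a network between clients and a server. Clients upload activations and labels. The server finishes the forward pass, trains its own layers, and returns gradients from which the clients train theirs. The client-side layers are averaged periodically.

Label skew enters twice. Each client has its own label distribution (local skew), and so does each cohort of participating clients (global skew). Either may omit most classes. The resulting gradient error does not shrink when the same cohort supplies more samples.

Yang and Liu [1] address both effects with SCALA. It trains one server-side model on concatenated activations, and adjusts the logits by the cohort's label distribution for the server and by each client's distribution for that client. Their experiments suggest that the adjustment needs concatenation to work well. Their convergence theorem, however, omits the adjustment and contains a dissimilarity term and a non-vanishing error. This leaves a basic question:

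> Can knowledge of the label distributions remove drift without changing what the network learns, even when classes are missing?

For loss functions we prove that the answer is no. But an SFL server only has to return a vector, which need not be the gradient of a loss, and this freedom makes the answer yes. We call the resulting method SCAPA (SFL with Concatenated Activations and Pairwise Adjustments). The contributions are the following.

- **A barrier for losses.** A loss can preserve the centralized stationary points and remove drift if and only if some cohort holds *all* classes (Theorem 1). SCALA's two losses can even make the Bayes classifier unstable (Proposition 1).
- **A rule that passes the barrier.** A backpropagation rule with both properties and bounded noise exists if and only if every *pair* of classes is held by some cohort. We give one in closed form, with optimal noise up to a factor of two (Theorem 2).
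- **Convergence.** Its dissimilarity is controlled by the excess risk at every parameter value (Theorem 3). SCAPA has no error floor for nonconvex, misspecified networks. In the well-specified, strongly convex case its error is $O(G^2\Lambda/(\mu^2BIT))$ after a burn-in, where $BIT$ is the number of samples and $\Lambda$ is an explicit function of the label distributions (Theorem 4).
- **Optimality.** The factor $\Lambda$ is necessary for every unbiased one-round gradient estimator. If the input mix may vary between rounds, it is necessary for every algorithm (Theorem 5).

## II. Related Works

**Table I. Corrections for label skew.** The second and third columns are defined in Section III-B.

| Approach | Consistent | Drift-free | Principal limitation |
|---|---|---|---|
| Cross-entropy with global class weights | Yes | No | Dissimilarity persists at the optimum |
| Logit adjustment [1], [3]–[5] | No | Yes | Changes the objective |
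| Local importance weights (cf. [8]) | Yes | Yes | Needs all classes present |
| SCAPA | Yes | Yes | Needs pairs of classes to co-occur |

### A. Federated Learning

Logit adjustment [3] and related margins have been applied to federated training in [4]–[6]. The closest work is FedShift [4], which shows that adjusted local losses share the global optimum. That argument needs the network to represent the true posterior. Seesaw loss [7] uses pairwise class-count ratios, but places them inside the softmax normalizer and does not preserve the centralized gradient. SCAFFOLD [9] corrects general heterogeneity by storing model-sized control variates.

### B. Split Federated Learning

MiniBatch-SFL [10] trains a single server-side model on pooled activations. Han et al. [11] analyze the standard SFL variants under partial participation. As in [1], heterogeneity enters their bounds through assumed constants that do not decrease as the model improves.

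### C. Summary and Motivation for SCAPA

To our knowledge, no earlier correction based only on label distributions is both consistent and drift-free with missing classes. Several of our ingredients are classical. Our weights are Barker's acceptance probabilities [12], used as in one step of contrastive divergence [13]. Harmonic-mean weights also minimize variance in Bennett's estimator [14] and in overlap weighting [15]. The lower bound treats the input law as a nuisance, as in case-control studies [16]. The optimization argument uses an expected-smoothness inequality [17] and a two-phase step size [18].

## III. Proposed Method: SCAPA

### A. Preliminaries

There are $M\ge2$ classes and finitely many clients. Class $y$ has input law $Q_y$. Put $Q=\frac1M\sum_yQ_y$, and let $p_y^*=\frac1M\,dQ_y/dQ$ be the balanced posterior.

A network $w=[w_s;w_c]$ has server-side and client-side blocks. It has logits $\mathbf s(x;w)\in\mathbb R^M$, Jacobian $J=\partial\mathbf s/\partial w$, and predictions $p=\operatorname{softmax}(\mathbf s)$. The centralized balanced objective and the excess risk are

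$$
F(w)=\frac1M\sum_y\mathbb E_{Q_y}[-\log p_y],\qquad R(w)=\mathbb E_Q\,\mathrm{KL}(p^*\|p).
$$

They differ by a constant. We call $w$ *Bayes-optimal* if $R(w)=0$. Such a $w$ need not exist.

Each round draws a cohort independently from a known law, which need not be uniform or class-balanced. In each of $I$ local iterations, participant $k$ draws $B_k\ge1$ fresh samples with label distribution $P_k$, where $\sum_kB_k=B$. Put $a_k=B_k/B$ and $P_s=\sum_ka_kP_k$. Let $\Pi_s$ be the law of $P_s$. Let $\Pi_c$ be the law of $P_k$ when $k$ is drawn from the cohort with probability $a_k$.

In round $t$, class $y$ has input law $Q_y^t$. *Pure label skew* means $Q_y^t=Q_y$. Our guarantees also allow a *varying input mix*: the $Q_y^t$ are probability laws of the form $Mp_y^*\,dQ^t$, where the $Q^t$ are i.i.d., have mean $Q$, and are independent of the cohorts.

### B. Motivation: Two Requirements on Backpropagation

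Fix a law $\Pi$ of label distributions, such as $\Pi_s$ or $\Pi_c$, and let $P\sim\Pi$. A *rule* assigns to a sample a vector $g_P(y,\mathbf s)\in\mathbb R^M$. Backpropagation produces the sample update $J^\top g_P$, whose mean given $P$ and $Q^t$ is

$$
d_P(w)=\int J^\top\sum_yMP(y)\,p_y^*\,g_P(y,\mathbf s)\,dQ^t. \tag{1}
$$

We ask for two properties, each for all networks and all data.

- **Consistent:** $\mathbb E\,d_P(w)=0$ if and only if $\nabla F(w)=0$.
- **Drift-free:** if $w$ is Bayes-optimal, then $d_P(w)=0$ for every $P$ in the support of $\Pi$.

**Lemma 1.** *A rule is consistent if and only if, after multiplication by a nonzero constant,*

$$
\mathbb E[MP(y)\,g_P(y,\mathbf s)]=p-e_y\quad\text{for all }y,\mathbf s. \tag{U}
$$

*It is drift-free if and only if, for every $P$ in the support,*

$$
\sum_yP(y)\,p_y\,g_P(y,\mathbf s)=0\quad\text{for all }\mathbf s. \tag{D}
$$

*Proof.* See Appendix A.

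We call a rule *exact* if it satisfies (U) and (D). By (1), it then has $\mathbb E\,d_P=\nabla F$ everywhere.

Cross-entropy, $g=p-e_y$, fails (D) under skew. For instance, with uninformative inputs and $\mathbf s=w$, its mean update at the optimum is $\mathbf 1/M-P$, however large the batch. Logit adjustment satisfies (D) but in general fails (U).

### C. Pairwise Adjustments

Define the *overlap* of classes $y\ne z$, with the convention $0/0=0$, by

$$
\lambda_{yz}=M\,\mathbb E\frac{2P(y)P(z)}{P(y)+P(z)},\qquad\lambda=\min_{y\ne z}\lambda_{yz}.
$$

Thus $\lambda>0$ exactly when every pair sometimes occurs together. Also $\lambda\le1$, since the harmonic mean is at most the arithmetic mean.

The cross-entropy gradient equals $\sum_{z\ne y}p_z(e_z-e_y)$. When $\lambda>0$, the *pairwise rule* reweights its terms:

$$
\boxed{\;g_P(y,\mathbf s)=\sum_{z\ne y}c_P(y,z)\,p_z\,(e_z-e_y),\qquad
c_P(y,z)=\frac2{\lambda_{yz}}\,\frac{P(z)}{P(y)+P(z)}\;} \tag{2}
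$$

Here $p$ is the unadjusted softmax over all $M$ classes, including absent ones. The weights are chosen so that

$$
u_P(y,z):=MP(y)\,c_P(y,z)\ \text{ is symmetric in }(y,z)\text{ and has mean }1. \tag{3}
$$

Symmetry removes the drift, and the unit mean removes the bias. Our rates depend on

$$
\Lambda=\max_\sigma\frac1M\sum_{y:\,\sigma(y)\ne y}\frac1{\lambda_{y\sigma(y)}}\ \le\ \frac1\lambda,
$$

where $\sigma$ ranges over permutations of the classes.

### D. Algorithm Description

A round with learning rate $\eta$ repeats three steps $I$ times.

- **Step 1 (Forward propagation).** Participants upload activations and labels, and the server concatenates them.
- **Step 2 (Server-side update).** The server backpropagates (2), computed from $P_s$ and $\Pi_s$. It subtracts $\eta$ times the batch mean from $w_s$.
- **Step 3 (Client-side update).** In *local mode*, client $k$ receives the backpropagation of (2) computed from $P_k$ and $\Pi_c$, and steps its own copy of $w_c$ at once. In *deferred mode*, it receives the backpropagation of the signal of Step 2, and applies its accumulated steps at the end of the round.

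The client-side models are then averaged with weights $a_k$.

Write $(\lambda_s,\Lambda_s)$ and $(\lambda_c,\Lambda_c)$ for the constants of the rules used on the two sides. They coincide in deferred mode. In local mode, concavity of the harmonic mean gives $\lambda_c\le\lambda_s$ and $\Lambda_c\ge\Lambda_s$.

The messages have the same size and timing as in SCALA. Rule (2) costs $O(M)$ operations per sample and one fixed table of overlaps. With an empty server side, local mode is FedAvg with a modified backward pass.

## IV. Theoretical Analysis for SCAPA

### A. Limits of Loss Calibration

**Theorem 1.** *An exact rule of the form $g_P(y,\mathbf s)=\nabla_{\mathbf s}l_P(y,\mathbf s)$, with differentiable losses $l_P$, exists if and only if some $P$ in the support of $\Pi$ gives positive mass to every class.*

*Proof.* See Appendix A.

No convexity or particular form of the losses is assumed. Using different adjusted losses on the two sides of the cut causes a further problem, even for a correct model.

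**Proposition 1.** *Let $0<\delta<1$. Take two equally large, always participating clients with label distributions $(\frac{1\pm\delta}2,\frac{1\mp\delta}2)$. There is a network with linear logits and strictly convex $F$ whose Bayes-optimal parameter is an unstable fixed point of SCALA with $I=1$ and exact gradients, for every $\eta>0$.*

*Proof.* See Appendix A.

### B. Exactness and Optimal Noise

Let $\operatorname{Var}_p(v)$ be the variance of $v_y$ for $y\sim p$. Define the *noise factor* of a rule by

$$
\mathcal N(g)=\sup_{\mathbf s,\ v\text{ nonconstant}}\frac{\mathbb E\sum_yMP(y)\,p_y\,\langle v,g_P(y,\mathbf s)\rangle^2}{\operatorname{Var}_p(v)}.
$$

At any Bayes-optimal network, the second-moment matrix of a sample update is at most $\mathcal N(g)$ times that of centralized balanced training.

**Theorem 2.**

(a) *Every exact rule has $\mathcal N\ge1/\lambda$. In particular, $\mathcal N=\infty$ if $\lambda=0$.*

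(b) *If $\lambda>0$, the pairwise rule is exact and has $\mathcal N\le2/\lambda$.*

(c) *If in addition $\Pi$ is invariant under relabeling of the classes, the pairwise rule has $\mathcal N=1/\lambda$.*

*Proof.* See Appendix B.

### C. Convergence Analysis

**Assumption 1 (Smooth logits).** For all $x,w,y,z$ and $b\in\{s,c\}$, we have $\|\nabla_{w_b}(s_y-s_z)\|\le G_b$, and $\nabla_w(s_y-s_z)$ is $H$-Lipschitz in $w$.

A class may be masked, with its logit fixed at $-\infty$, at inputs where its posterior is zero. The assumption then concerns the unmasked classes. We use masks only to construct the instances of Theorem 5.

Put $G^2=G_s^2+G_c^2$, $\gamma=G^2+H$ and $\varepsilon(w)=\min\{1,R(w)\}$.

**Theorem 3.** *Under Assumption 1 and $\lambda>0$, the pairwise rule satisfies, at every $w$,*

$$
\mathbb E\|d_P(w)-\nabla F(w)\|^2\le\mathbb E\|d_P(w)\|^2\le\frac{4G^2}{\lambda}\,\varepsilon(w), \tag{4}
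$$

$$
\mathbb E\|J^\top g_P\|^2\le G^2\Big(4\Lambda+\frac{8\,\varepsilon(w)}\lambda\Big). \tag{5}
$$

*The same bounds hold for each block, with $G_b$ in place of $G$.*

*Proof.* See Appendix C.

Now suppose $\lambda_c>0$. Let $m$ be an upper bound on $B/B_k$, which is the cohort size when batches are equal. Put $L=3\gamma/\lambda_c$ and

$$
V(\varepsilon)=\sum_{b\in\{s,c\}}G_b^2\Big(\frac{4\Lambda_b}{BI}+\frac{12\,\varepsilon}{\lambda_b}\Big).
$$

**Theorem 4.** *Let Assumption 1 hold and write $h=\eta I$. Parts (a) and (b) hold in both modes.*

(a) *Let $F^*=\inf F$ and $\bar\varepsilon=\frac1T\sum_{t<T}\mathbb E\,\varepsilon(w^t)\le1$. If $h\le1/(2L)$, then*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\frac{2(F(w^0)-F^*)}{hT}+(2\gamma h+8mL^2h^2)\,V(\bar\varepsilon).
$$

(b) *Let $\mathcal W$ be closed and convex, and contain $w^0$ and a stationary point $w^*$ of $F$. Suppose $\langle\nabla F(w),w-w^*\rangle\ge\mu\|w-w^*\|^2$ on $\mathcal W$, with $0<\mu\le\gamma$. Project onto $\mathcal W$ after each round. Put $R^*=R(w^*)$ and $h_0=\mu/(8mL^2)$. For constant $h\le h_0$,*

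$$
\mathbb E\|w^T-w^*\|^2\le(1-\mu h)^T\|w^0-w^*\|^2+\frac{4hV(R^*)}\mu.
$$

*For even $T$ and the decreasing schedule of Appendix D,*

$$
\mathbb E\|w^T-w^*\|^2\le e^{-\mu h_0T/2}\|w^0-w^*\|^2+\frac{32V(R^*)}{\mu^2T}. \tag{6}
$$

(c) *Suppose the logits are affine in $w$ and $w^*$ is Bayes-optimal. Run local mode with the client-level rule on both sides, and with minibatch means replaced by their expectations. If $\eta\le\lambda_c/G^2$, then for every $I$,*

$$
\frac1T\sum_{t<T}\mathbb E\,R(w^t)\le\frac{\|w^0-w^*\|^2}{\eta T}.
$$

*Proof.* See Appendix D.

Three conclusions follow. First, $h\asymp T^{-1/2}$ in (a) gives the rate $O(T^{-1/2})$ for the true balanced objective, with no floor and no assumption that the model is correct. Second, the only part of $V(R^*)$ that survives as $BI\to\infty$ is proportional to the approximation error. A well-specified model therefore converges linearly at a constant step size in the large-batch limit, despite partial participation and missing classes. Third, in the setting of (c), arbitrarily long local runs require no reduction of the learning rate.

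### D. Lower Bounds

The next result also covers procedures that are not per-sample rules. They may see the raw data.

**Theorem 5.** *Fix any cohort law with $BI\lambda_s\ge M$, any $G>0$, and $c_0=10^{-5}$. The following hold for linear networks satisfying Assumption 1 with this $G$.*

(a) *Under pure label skew, there is a network with the following property. Let $Z$ be any function of one round's cohort and samples that is unbiased for $\nabla F(0)$ for all class-conditional laws. Then*

$$
\mathbb E\|Z\|^2\ge c_0\,\frac{G^2\Lambda_s}{BI}
$$

*on some instance in which $0$ is Bayes-optimal.*

(b) *Allow a varying input mix. Let $0<\mu\le G^2/(26M)$ and $BIT\lambda_s\ge G^2/\mu$. Every estimator $\hat w$ computed from all data of $T$ rounds has*

$$
\mathbb E\|\hat w-w^*\|^2\ge c_0\,\frac{G^2\Lambda_s}{\mu^2BIT}
$$

*on some instance that satisfies the hypotheses of Theorem 4(b) with $R^*=0$.*

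*Proof.* See Appendix E.

Theorem 3 matches (a) up to an absolute constant. In deferred mode, (6) matches (b) once its exponential term is negligible. In that regime the minimax rate is $\Theta(G^2\Lambda_s/(\mu^2BIT))$, for every label partition and participation law in which all pairs of classes co-occur.

## V. Effect of Concatenation on Standard Partitions

Finiteness of the population is not used in Theorems 2–5, so we may evaluate idealized versions of the partitions in [1]. Both are invariant under relabeling. Hence $\Lambda=1/\lambda$, and the pairwise rule has exactly the optimal noise factor.

**Distribution-based skew.** Let $P\sim\operatorname{Dir}_M(a)$. The sum $P(y)+P(z)$ has mean $2/M$ and is independent of $X=P(y)/(P(y)+P(z))\sim\operatorname{Beta}(a,a)$. Therefore

$$
\lambda=4\,\mathbb E[X(1-X)]=\frac{2a}{2a+1},
$$

whatever the number of classes. If each client holds independent $\operatorname{Gamma}(\beta)$ amounts of the classes, pooling $C$ clients gives $a=C\beta$.

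**Quantity-based skew.** Let $P$ be the empirical distribution of $r$ independent uniform labels. The number of labels in $\{y,z\}$ is $N\sim\operatorname{Bin}(r,2/M)$. Given $N$, the harmonic mean of the two counts has expectation $(N-1)_+/2$. Therefore

$$
\lambda=1-\frac M{2r}\Big(1-\big(1-\tfrac2M\big)^r\Big).
$$

Pooling $C$ clients with $\alpha$ shards each gives $r=C\alpha$.

**Table II. Overlap $\lambda$ before and after concatenation.**

| Partition | One client | Ten clients |
|---|---|---|
| $\beta=0.05$, any $M$ | 0.09 | 0.50 |
| $\alpha=1$, $M=10$ | 0 | 0.55 |
| $\alpha=2$, $M=10$ | 0.10 | 0.75 |
| $\alpha=2$, $M=100$ | 0.01 | 0.17 |

This gives a precise form to the observation in [1] that calibration depends on concatenation. In the last row every cohort misses at least 80 classes, so no loss is exact. The pairwise rule is exact, and concatenation lowers its noise factor from $100$ to about $5.9$.

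## VI. Conclusion

An exact correction of label skew by a loss function requires all classes to occur together. An exact correction in the backward pass requires only pairs. The pairwise rule achieves this at essentially the smallest possible noise, and replaces the assumed dissimilarity of earlier analyses by a multiple of the excess risk.

**Limitations:** The results concern fresh samples, smooth logits, and known label and participation laws. We ran no experiments. The burn-in and the coefficient of $R^*$ in (6) are not claimed to be optimal, and cross-entropy can be less noisy when $BI$ is small or the excess risk is large. Under pure label skew, Theorem 5 does not restrict methods that store data or gradients across rounds.

## Appendix A: Proofs of Lemma 1, Theorem 1 and Proposition 1

**Lemma 1.** Sufficiency of (U) and (D) follows from (1).

For the necessity of (U), let $\bar g(y,\mathbf s)$ denote its left side, and fix $\mathbf s,\mathbf s'$. Give each class $y$ the uniform law on two inputs of its own. Let a scalar network have logits $\mathbf s+wv_y$ and $\mathbf s'+wv_y'$ at these inputs. Then

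$$
2M\,\nabla F(0)=\sum_y\langle v_y,p(\mathbf s)-e_y\rangle+\sum_y\langle v_y',p(\mathbf s')-e_y\rangle,
$$

and $2M\,\mathbb E\,d_P(0)$ is the same expression with $\bar g$ in place of $p-e_y$. By consistency these two linear functionals of $(v,v')$ have the same kernel. They are therefore proportional, with a nonzero constant. Since $\mathbf s,\mathbf s'$ were arbitrary, one constant serves for all logits.

For the necessity of (D), fix $\mathbf s$ and take two inputs $x_0,x_1$ with

$$
Q(x_0)=\frac1{2M},\qquad p^*(x_0)=p(\mathbf s),\qquad p^*(x_1)=\frac{2\cdot\mathbf 1-p(\mathbf s)}{2M-1}.
$$

This instance is balanced. The network with logits $\mathbf s+wv$ at $x_0$ and $\log p^*(x_1)$ at $x_1$ is Bayes-optimal at $w=0$. There $d_P(0)=\frac12\langle v,\sum_yP(y)p_yg_P(y,\mathbf s)\rangle$, and $v$ is arbitrary. ∎

**Theorem 1.** Suppose some $P$ has full support. Put $\tau_P=\min_zP(z)$, so that $\mathbb E\tau_P>0$. The losses $l_P=-\frac{\tau_P}{MP(y)\,\mathbb E\tau_P}\log p_y$ then satisfy (U) and (D).

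Conversely, suppose exact losses exist although every $P$ misses a class. Define

$$
\Phi_P(\mathbf s)=\sum_yMP(y)\,e^{s_y}\,l_P(y,\mathbf s).
$$

By (D), the terms containing derivatives of $l_P$ cancel, so $\partial\Phi_P/\partial s_z=MP(z)e^{s_z}l_P(z,\mathbf s)$. Hence $\Phi_P$ does not depend on $s_z$ when $P(z)=0$.

Put $t_y=e^{s_y}$ and $S=\sum_yt_y$. Integrating (U) gives $\mathbb E[MP(y)l_P(y,\mathbf s)]=\log S-s_y+b_y$ for constants $b_y$. Thus

$$
\mathbb E\,\Phi_P=S\log S+\sum_yt_y(b_y-\log t_y).
$$

Take the mixed finite difference in all $M$ variables over $t\in[1,2]^M$. It annihilates every function that omits a variable. This includes each $\Phi_P$ and, since $M\ge2$, each term of the last sum. Applied to $S\log S$, it gives

$$
\int_{[1,2]^M}(-1)^M(M-2)!\,S^{1-M}\,dt\ne0,
$$

a contradiction. ∎

**Proposition 1.** Let $Q$ be uniform on $\{\pm1,\pm2\}$, with true log-odds $x$. The classes are balanced by symmetry. Let the network's logit difference be $w_s\operatorname{sign}(x)+w_c\psi(x)$, where $\psi(\pm1)=\pm r$, $\psi(\pm2)=\pm1$ and $r>1$. It represents the true log-odds at a unique $w^*$, and $F$ is strictly convex. All adjusted losses have zero gradient at $w^*$.

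Since $P_s$ is uniform, the server uses ordinary cross-entropy. At $w^*$, its second derivative in the logit difference, summed over the inputs $\pm j$ with their masses, is some $K_j>0$. For the adjusted loss of a client, this curvature is multiplied by $(1-\delta^2)/(1\pm\delta\tanh(x/2))$ at input $x$. The average over the two clients is

$$
\rho_j=\frac{1-\delta^2}{1-\delta^2\tanh^2(j/2)},\qquad\rho_1<\rho_2.
$$

One round is therefore a smooth map whose Jacobian at $w^*$ is $\mathrm{Id}-\eta A$, where

$$
A=K_1\begin{pmatrix}1&r\\\rho_1r&\rho_1r^2\end{pmatrix}+K_2\begin{pmatrix}1&1\\\rho_2&\rho_2\end{pmatrix},\qquad
\det A=K_1K_2(1-r)(\rho_2-\rho_1r).
$$

For $1<r<\rho_2/\rho_1$ the determinant is negative. Then $A$ has a negative eigenvalue, and $\mathrm{Id}-\eta A$ has an eigenvalue greater than one. ∎

## Appendix B: Proof of Theorem 2

Write $U_y=MP(y)$ and $c_{yz}=c_P(y,z)$. Recall that $\operatorname{Var}_p(v)=\sum_{y<z}p_yp_z(v_y-v_z)^2$.

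**(a)** Put $\xi_i=\langle v,g_P(i,\mathbf s)\rangle$. For any bounded $a_P$ depending only on $P$, (U) and (D) give

$$
\mathbb E\sum_ip_iU_i\,\xi_i\,(v_i-a_P)=-\operatorname{Var}_p(v).
$$

By Cauchy–Schwarz,

$$
\operatorname{Var}_p(v)\le\mathcal N\cdot\mathbb E\sum_ip_iU_i(v_i-a_P)^2.
$$

Take $v=e_y$ and $a_P=U_y/(U_y+U_z)$, and let $p\to(e_y+e_z)/2$. The left side tends to $1/4$ and the last expectation to $\lambda_{yz}/4$. Hence $\mathcal N\ge1/\lambda_{yz}$ for every pair.

**(b)** The unit mean in (3) gives (U). The sum $\sum_{y\ne z}u_P(y,z)p_yp_z(e_z-e_y)$ vanishes by symmetry, which is (D). Direct calculation gives

$$
\mathbb E[U_yc_{yz}^2+U_zc_{zy}^2]=\frac4{\lambda_{yz}^2}\,\mathbb E\frac{U_yU_z}{U_y+U_z}=\frac2{\lambda_{yz}}. \tag{7}
$$

By Cauchy–Schwarz, $\xi_y^2\le\sum_{z\ne y}p_zc_{yz}^2(v_z-v_y)^2$. Multiply by $p_yU_y$, sum over $y$ and apply (7). This gives $\mathcal N\le2/\lambda$.

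**(c)** By invariance and (7), $\mathbb E[U_yc_{yz}^2]=1/\lambda$. For distinct $y,z,z'$, the number $b=\mathbb E[U_yc_{yz}c_{yz'}]$ does not depend on the indices, and $0\le b\le1/\lambda$ by Cauchy–Schwarz. Put $b=0$ if $M=2$. Expanding the square,

$$
\mathbb E\sum_yp_yU_y\xi_y^2=b\operatorname{Var}_p(v)+\Big(\frac1\lambda-b\Big)\sum_{y<z}p_yp_z(p_y+p_z)(v_y-v_z)^2\le\frac{\operatorname{Var}_p(v)}\lambda.
$$

Part (a) gives equality for $\mathcal N$. ∎

## Appendix C: Proof of Theorem 3

Put $A_{yz}=p_y^*p_z$. By (1)–(3),

$$
d_P(w)=\int\sum_{y<z}u_P(y,z)(A_{yz}-A_{zy})\,\nabla(s_z-s_y)\,dQ^t. \tag{8}
$$

Since $c_P\le2/\lambda$,

$$
\int\sum_{y<z}u_P(y,z)(A_{yz}+A_{zy})\,dQ^t=\sum_yP(y)\,\mathbb E_{Q_y^t}\sum_{z\ne y}c_P(y,z)p_z\le\frac2\lambda.
$$

Cauchy–Schwarz in (8) therefore gives

$$
\|d_P(w)\|^2\le\frac{2G^2}\lambda D_P(w),\qquad
D_P(w)=\int\sum_{y<z}u_P(y,z)\frac{(A_{yz}-A_{zy})^2}{A_{yz}+A_{zy}}\,dQ^t. \tag{9}
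$$

Let $\phi=\sum_y\sqrt{p_y^*p_y}\le1$. The inequality $(a-b)^2\le2(a+b)(\sqrt a-\sqrt b)^2$ and Lagrange's identity yield

$$
\sum_{y<z}\frac{(A_{yz}-A_{zy})^2}{A_{yz}+A_{zy}}\le2\sum_{y<z}\big(\sqrt{A_{yz}}-\sqrt{A_{zy}}\big)^2=2(1-\phi^2).
$$

Jensen's inequality gives $\mathrm{KL}(p^*\|p)\ge-\log\phi^2\ge1-\phi^2$, so $\mathbb E_Q(1-\phi^2)\le\varepsilon(w)$. Since $u_P$ has mean one and is independent of $Q^t$, we obtain $\mathbb E D_P\le2\varepsilon(w)$. Together with $\mathbb E\,d_P=\nabla F$, this proves (4).

For (5), use $\|J^\top g_P(y,\mathbf s)\|^2\le G^2\sum_{z\ne y}p_zc_P(y,z)^2$. With (7), this gives

$$
\mathbb E\|J^\top g_P\|^2\le2G^2\,\mathbb E_Q\sum_{y\ne z}\frac{p_y^*p_z}{\lambda_{yz}}.
$$

Now substitute $p_z\le2p_z^*+2(\sqrt{p_z}-\sqrt{p_z^*})^2$. The matrix $(M\,\mathbb E_Q[p_y^*p_z^*])_{y,z}$ is doubly stochastic, hence a convex combination of permutation matrices by Birkhoff's theorem. The first term therefore contributes at most $4G^2\Lambda$. Since $\sum_z(\sqrt{p_z}-\sqrt{p_z^*})^2=2(1-\phi)\le2(1-\phi^2)$, the second contributes at most $8G^2\varepsilon(w)/\lambda$.

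The argument for a single block is identical. ∎

## Appendix D: Proof of Theorem 4

Assumption 1 gives $\|\nabla p_z\|\le Gp_z$, and so $\|p(w)-p(w')\|_1\le G\|w-w'\|$. Hence $w\mapsto\sum_zc_zp_z\nabla(s_z-s_y)$ is $\gamma\max_zc_z$-Lipschitz for any weights $c_z\ge0$. In particular $F$ is $\gamma$-smooth. Each block of a sample update is $2\gamma/\lambda_c$-Lipschitz, so the whole update is $L$-Lipschitz.

**Lemma 2.** *Start a round at $w$, and write $V=V(\varepsilon(w))$. If $h\le1/(2L)$, the round ends, before any projection, at $w-h(Z+\mathcal E)$, where*

$$
\mathbb EZ=\nabla F(w),\qquad\mathbb E\|Z\|^2\le V,\qquad\mathbb E\|\mathcal E\|^2\le4mL^2h^2V.
$$

*Proof.* Let $\xi_k^i(v)$ be the mean update of client $k$'s $i$-th minibatch at the model $v$, with the appropriate rule in each block. Let $w_k^i$ be the model used in that forward pass. In both modes the round ends at $w-\eta\sum_{i<I}\sum_ka_k\xi_k^i(w_k^i)$. Define

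$$
Z=\frac1I\sum_{i,k}a_k\xi_k^i(w),\qquad\mathcal E=\frac1I\sum_{i,k}a_k\big(\xi_k^i(w_k^i)-\xi_k^i(w)\big).
$$

Given the cohort and $Q^t$, each block of $Z$ is an average of $BI$ independent terms. Its conditional mean is the corresponding block of $d_{P_s}$ or of $\sum_ka_kd_{P_k}$. Thus $\mathbb EZ=\nabla F(w)$. Bound the conditional mean by Jensen's inequality and (4), and the conditional variance by (5). This gives $\mathbb E\|Z\|^2\le V$.

For a family $v=(v_k)$, put $\|v\|_*^2=\mathbb E\sum_ka_k\|v_k\|^2$. Let $\mathsf S$ replace the server blocks by their weighted average and, in deferred mode, set the client blocks to zero. It does not increase $\|\cdot\|_*$, and

$$
(w_k^i-w)_k=-\eta\,\mathsf S\Big(\sum_{j<i}\xi_k^j(w_k^j)\Big)_k.
$$

The same mean and variance bounds give $\|\mathsf S(\sum_{j<i}\xi_k^j(w))_k\|_*^2\le mI^2V$. The factor $m$ comes from $1/B_k\le m/B$ in the unaveraged client blocks. Hence $\delta_i=\|(w_k^i-w)_k\|_*$ satisfies

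$$
\delta_i\le h\sqrt{mV}+\eta L\sum_{j<i}\delta_j.
$$

As $hL\le1/2$, induction gives $\delta_i\le2h\sqrt{mV}$. Finally, $\mathbb E\|\mathcal E\|^2\le L^2\max_i\delta_i^2$. ∎

**(a)** Let $w^+$ be the next iterate. By smoothness, Lemma 2 and Young's inequality,

$$
\mathbb EF(w^+)\le F(w)-\frac h2\|\nabla F(w)\|^2+\gamma h^2V+\Big(\frac h2+\gamma h^2\Big)\mathbb E\|\mathcal E\|^2.
$$

Since $\gamma h\le1/2$, the last term is at most $4mL^2h^3V$. Sum over the rounds, use that $V(\cdot)$ is affine, and divide by $hT/2$.

**(b)** Put $e=w-w^*$. For $h\le h_0$ we have $hL\le1/8$, and Lemma 2 gives

$$
\mathbb E\|\mathcal E\|^2\le V/16,\qquad\frac{2h}\mu\,\mathbb E\|\mathcal E\|^2\le h^2V.
$$

Projection does not increase the distance to $w^*$. Therefore

$$
\begin{aligned}
\mathbb E\|w^+-w^*\|^2&\le\big(1-\tfrac32\mu h\big)\|e\|^2+\frac{2h}\mu\mathbb E\|\mathcal E\|^2+2h^2\big(V+\mathbb E\|\mathcal E\|^2\big)\\
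&\le\big(1-\tfrac32\mu h\big)\|e\|^2+4h^2V.
\end{aligned}
$$

Smoothness and stationarity give $\varepsilon(w)\le R^*+\frac\gamma2\|e\|^2$. Hence

$$
V\le V(R^*)+\frac{6\gamma G^2}{\lambda_c}\|e\|^2\le V(R^*)+L^2\|e\|^2.
$$

Since $4h^2L^2\le\mu h/2$, the errors $r_t=\mathbb E\|w^t-w^*\|^2$ satisfy

$$
r_{t+1}\le(1-\mu h)r_t+4h^2V(R^*). \tag{10}
$$

Iterating (10) proves the constant-step bound.

For (6), use $h_0$ for the first $T/2$ rounds. In round $T/2+\tau$, use $h=2/(\mu x_\tau)$ with $x_\tau=\tau+2/(\mu h_0)$. We claim that

$$
r_{T/2+\tau}\le e^{-\mu h_0T/2}r_0+\frac{16V(R^*)}{\mu^2x_\tau}.
$$

The constant-step bound gives this at $\tau=0$. The induction step follows from (10) and $(1-2/x)/x+1/x^2\le1/(x+1)$. Taking $\tau=T/2$ proves (6).

**(c)** For affine logits, $\langle\nabla(s_z-s_y),w-w^*\rangle=\log(A_{yz}/A_{zy})$. Apply the inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ in (8), and then (9). For every $P$ and $w$,

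$$
\langle d_P(w),w-w^*\rangle\ge2D_P(w)\ge\frac{\lambda_c}{G^2}\|d_P(w)\|^2. \tag{11}
$$

Let $\Psi_i=\sum_ka_k\|w_k^i-w^*\|^2$. A local iteration is equivalent to a separate step at each client followed by averaging of the server blocks. Averaging does not increase $\Psi$. By (11) and $\eta\le\lambda_c/G^2$,

$$
\Psi_{i+1}\le\Psi_i-\eta\sum_ka_k\langle d_{P_k}(w_k^i),w_k^i-w^*\rangle.
$$

Every subtracted term is nonnegative. For $i=0$ the sum has conditional mean $\langle\nabla F(w^t),w^t-w^*\rangle\ge R(w^t)$, by convexity of $F$. Finally, $\Psi_0=\|w^t-w^*\|^2$ and $\|w^{t+1}-w^*\|^2\le\Psi_I$. Summing over $t$ completes the proof. ∎

## Appendix E: Proof of Theorem 5

Write $n=BI$ and drop the subscript $s$. The edges $\{y,\sigma(y)\}$ of a permutation attaining $\Lambda$ form disjoint cycles, counting a transposition as a double edge. They split into three matchings. Hence some matching $\mathcal M$ has

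$$
\sum_{\{y,z\}\in\mathcal M}\frac1{\lambda_{yz}}\ge\frac{M\Lambda}3. \tag{12}
$$

**The network.** Fix an integer $r\ge1$. Order each pair $(y,z)$ of $\mathcal M$, and give it $r$ coordinates $j$ with inputs $x_j$. At $x_j$ only $y$ and $z$ are unmasked, and $s_y-s_z=Gw_j$. Each class also has a private input at which it alone is unmasked. All parameters are on the server, so Assumption 1 holds with $G_s=G$ and $G_c=H=0$.

**The data.** Let $\theta$ have coordinates in $[-1,1]$. Let $f(\zeta)=\cos^2(\pi\zeta/2)$ on $[-1,1]$. This is a density with Fisher information $\pi^2$. In each round, each pair independently chooses one *active* coordinate $j$ uniformly from its $r$ coordinates, and draws $\zeta\sim f$. It sets

$$
Q_y^t(x_j)=\tfrac1{10}e^{\zeta+\theta_j/2},\qquad Q_z^t(x_j)=\tfrac1{10}e^{\zeta-\theta_j/2}.
$$

Both masses are below $1/2$. All remaining mass of each class goes to its private input. The log-odds at $x_j$ equal $\theta_j$ whatever $\zeta$ is. This is therefore a varying input mix, and $w^*=\theta/G$ is Bayes-optimal.

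**Lemma 3.** *Suppose the cohort, the active coordinates and all samples of one round are observed. If $j$ belongs to $(y,z)$, their Fisher information about $\theta_j$ is at most $3n\lambda_{yz}/(Mr)$.*

*Proof.* Condition on the cohort, with label distribution $P$, and on the active coordinates. If $j$ is inactive the information is zero. Otherwise let $\mathcal L$ be the likelihood of the samples given the $\zeta$'s. Let $\zeta$ be the variable of the pair $(y,z)$, and put

$$
b=\frac{P(z)-P(y)}{2(P(y)+P(z))},\qquad Y=(\partial_{\theta_j}+b\,\partial_\zeta)\log(\mathcal Lf).
$$

Since $f(\pm1)=0$, we have $\int\partial_\zeta(\mathcal Lf)\,d\zeta=0$. The score of the observations is therefore the conditional expectation of $Y$ given the observations. Their information is at most $\mathbb EY^2$.

Suppose $P(y)+P(z)>0$. In the chosen direction, $\log Q_y^t(x_j)$ changes at rate $P(z)/(P(y)+P(z))$, and $\log Q_z^t(x_j)$ at rate $-P(y)/(P(y)+P(z))$. A Bernoulli variable with mean $q\le1/2$ has information $q/(1-q)\le1$ about $\log q$. Given the $\zeta$'s, the sample scores are independent and centered, and class $y$ has $nP(y)$ samples in expectation. Thus

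$$
\mathbb EY^2\le n\,\frac{P(y)P(z)}{P(y)+P(z)}+\frac{\pi^2}4.
$$

The same bound is trivial if $P(y)=P(z)=0$. Coordinate $j$ is active with probability $1/r$, so the information is at most $\frac1r\big(\frac{n\lambda_{yz}}{2M}+\frac{\pi^2}4\big)$. The claim follows from $n\lambda\ge M$. ∎

**(a)** Take $r=1$. For each fixed value of the $\zeta$'s the instance has pure label skew, and

$$
\partial_jF(0)=-\frac G{10M}\,e^\zeta\sinh(\theta_j/2).
$$

The statistic $Z_j$ is unbiased for this quantity on each such instance. Average over the $\zeta$'s. Since $\mathbb Ee^\zeta\ge1$, the mean of $Z_j$ has derivative at least $G/(20M)$ in absolute value at $\theta=0$. The Cramér–Rao inequality, Lemma 3 and (12) give, at $\theta=0$,

$$
\mathbb E\|Z\|^2\ge\sum_{\{y,z\}\in\mathcal M}\frac{G^2}{400M^2}\cdot\frac M{3n\lambda_{yz}}\ge\frac{G^2\Lambda}{3600\,n}.
$$

Some fixed value of the $\zeta$'s attains at least this average, and $0$ is Bayes-optimal on that instance.

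**(b)** Take $r=\lfloor G^2/(26M\mu)\rfloor$, so that $G^2/(52\mu)\le Mr\le G^2/(26\mu)$. Let $\mathcal W=\{w:\|w\|_\infty\le1/G\}$. We have $Q(x_j)\ge1/(5Mr)$, and the logistic function has derivative at least $0.196$ on $[-1,1]$. So on $\mathcal W$ the Hessian of $F$ is diagonal, with entries at least $G^2/(26Mr)\ge\mu$. The hypotheses of Theorem 4(b) hold with $R^*=0$.

We use the van Trees inequality [19]. For a regular scalar model with Fisher information at most $\mathcal I$, and an absolutely continuous prior density that vanishes at its endpoints and has information $\mathcal I_0$, every estimator has Bayes squared error at least $1/(\mathcal I+\mathcal I_0)$. Our model is regular: given the cohorts and active coordinates, it has a fixed finite support and smooth probabilities.

Give the coordinates of $\theta$ independent priors $f$, and apply the inequality to each coordinate conditionally on the others. Since $nT\lambda\ge G^2/\mu\ge26Mr$,

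$$
\mathbb E(G\hat w_j-\theta_j)^2\ge\Big(\frac{3nT\lambda_{yz}}{Mr}+\pi^2\Big)^{-1}\ge\frac{Mr}{4nT\lambda_{yz}}.
$$

Sum over the $r$ coordinates of every pair and use (12):

$$
\mathbb E\|\hat w-w^*\|^2\ge\frac{(Mr)^2\Lambda}{12\,G^2nT}\ge\frac{G^2\Lambda}{12\cdot52^2\,\mu^2nT}.
$$

Some $\theta$ attains at least this Bayes risk. ∎
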